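# A Min-Cut Law for the Flattest Minima of Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher-based sharpness is invariant under reparametrization, but overparameterized networks have minima at which the Fisher matrix is singular and curvature does not determine the volume of a basin. The invariant that measures this volume is the learning coefficient $\lambda$, which also gives the Bayesian generalization error. We study $\lambda$ for tanh networks of any depth, for almost every teacher of any shape. For a student of width $n$ and teacher widths $r_0,\dots,r_L$, we prove that $2\lambda/n$ is the capacity of a minimum cut, up to an explicit error. A hidden layer below the cut contributes $r_{l-1}/3$, and a layer above it contributes $r_{l+1}$. At fixed depth and for teacher widths of order $r$, the relative error vanishes when $r\ll n\ll r^2$. For tapering teachers we obtain $\lambda$ exactly, up to exponentially large student widths. In that case the low-temperature Gibbs measure selects pruned copies of the teacher, and the generalization error is their Fisher sharpness divided by twice the sample size. For deep teachers of constant width, the same prediction is too large by a factor approaching three.

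## 1 Introduction

A theory of flat minima needs a notion of flatness that survives changes of coordinates [1]. It should also identify the flattest minima of a given network and say how well the network generalizes. Ahmed, Sarmah and Dutta [2] approach these questions through the Riemannian sharpness $\mathcal S_R=\operatorname{tr}(G^{-1}\nabla^2\mathcal L)$, where $G$ is the Fisher information matrix. They compare minima by a Laplace approximation of the Gibbs density $e^{-\beta\mathcal L}$.

That comparison requires an invertible Hessian. In a network with redundant units, the minima form a singular set and the Laplace approximation need not apply. Singular learning theory [3] supplies the right quantity: the parameters with excess loss at most $\varepsilon^2$ have volume $\varepsilon^{2\lambda+o(1)}$. The difficulty is to compute $\lambda$. One family of good parameters gives an upper bound. A lower bound must control every way in which redundant units can vanish, collide or cancel, in all layers at once.

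We prove such lower bounds for deep tanh networks. A redundant unit can be neutralized in two basic ways:

- It can be *pruned*, by making its $r_{l+1}$ weights into the useful units of order $\varepsilon$.
- It can be *collapsed*, by making its weights from the $r_{l-1}$ useful units, and its bias, of order $\varepsilon^{1/3}$. The unit is then linear up to an error $\varepsilon$, and the linear parts of many units can be cancelled cheaply.

We show that, to leading order, the best arrangement collapses the layers up to some depth and prunes the rest.

### Contributions

- **A min-cut law for every teacher shape** (Theorem 1). For students of hidden width $n$, with $R=\max_l r_l$,
$$2\lambda=n\min_{0\le c\le L-1}\Big(\frac13\sum_{l=1}^{c}r_{l-1}+\sum_{l=c+1}^{L-1}r_{l+1}\Big)+O\big(L^3R^2+Ln^{3/2}\big).$$
We also show that the cut determines the effective ranks of the layers under the Gibbs measure.

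- **An exact formula for tapering teachers** (Theorem 2). Here $2\lambda=\sum_l r_l(n_{l-1}+1)$, and the Gibbs measure concentrates on minima at which $\mathcal S_R=2\lambda$.

- **The generalization error** of the Bayesian predictor in both settings (Corollary 1).

## 2 Related Work

### 2.1 Flat Minima and Invariant Sharpness

Hochreiter and Schmidhuber [4] measured flatness by volume. Following the critique in [1], Fisher-based invariants were studied in [2, 5, 6]. Ahmed and Sarmah [7] later replaced the claim of [2] about SGD with a conditional local formula, and observed that the Fisher matrices in their experiments are singular. Lau et al. [8] proposed the local learning coefficient as a measure of degeneracy.

### 2.2 Learning Coefficients of Neural Networks

Exact values are known for shallow and deep linear networks [9, 10] and for shallow tanh networks with one input [11]. Shallow ReLU networks and polynomial networks are studied in [12, 13].

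For shallow networks with general input dimension, the closest results are the upper bounds of Watanabe [14, 15], Aoyagi [16] and Kurumadani [17]. The pruning and collapsing constructions for one hidden layer are contained in those bounds. We add the interaction between layers and the matching lower bounds. We know of no published result that determines $\lambda$, even to leading order, for overparameterized deep tanh networks.

### 2.3 Identifiability and Sublevel Estimates

Identifiability of deep tanh networks goes back to Fefferman [18] and Vlačić and Bölcskei [19]. We need a quantitative form that survives collisions of units, and derive it from Ax's theorem [20] and curve selection [21]. Lemma 4 is a real analogue of the length inequality of de Fernex, Ein and Mustață [22]. It is also related to the determinant inequalities studied by Gressman [23].

## 3 Methodology

### 3.1 Problem Setup

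A network of depth $L\ge2$ computes
$$h_0=x,\qquad z_l=W_l\bar h_{l-1},\qquad h_l=\tanh z_l,\qquad f_\theta=z_L,$$
where $\bar h=(h,1)$ accounts for biases. The student has widths $n_l$ and parameter $\theta=(W_1,\dots,W_L)$. The teacher $f^*$ has widths $1\le r_l\le n_l$, with $r_0=n_0$ and $r_L=n_L=M$. We write $m_l=n_l-r_l$.

The input has a density with bounded support, and $\|\cdot\|$ is the corresponding $L^2$ norm. The label is either $f^*(x)$ plus standard Gaussian noise, or one of $M+1$ classes drawn with logits $(f^*(x),0)$.

Let $\mathcal L$ be the population negative log-likelihood and $K=\mathcal L-\min\mathcal L$. In both models, $K\asymp\|f_\theta-f^*\|^2$ on bounded sets. A *minimum* is a parameter with $f_\theta=f^*$. The parameter set $\Theta$ is a centered cube whose half-side exceeds the absolute value of every teacher weight.

**Assumption 1 (Generic Teacher).** In each hidden layer of the teacher, the incoming weight vectors, without their biases, are linearly independent over $\mathbb Q$. No hidden unit has a zero outgoing weight vector.

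This holds for almost every teacher, whatever its widths. We assume it throughout.

### 3.2 Sharpness, Flatness and Effective Rank

We define $\mathcal S_R=\operatorname{tr}(G^+\nabla^2\mathcal L)$ using the pseudoinverse. At a minimum $\nabla^2\mathcal L=G$, so $\mathcal S_R=\operatorname{rank}G$.

The learning coefficient is characterized by
$$\operatorname{vol}\{\theta\in\Theta:K(\theta)\le\varepsilon^2\}=\varepsilon^{2\lambda+o(1)}\qquad(\varepsilon\to0);$$
see [3, Chapter 7]. A diffeomorphism changes these volumes by bounded factors, so $\lambda$ is invariant under reparametrization.

The Gibbs measure $\pi_\beta\propto e^{-\beta K}d\theta$ on $\Theta$ is the stationary law of reflected Langevin dynamics. The *effective rank* of layer $l$ at resolution $\varepsilon$ is the number $\varrho_l(\theta)$ defined by
$$\det\big(I+\varepsilon^{-2}\,\mathbb E[\bar h_l\bar h_l^\top]\big)^{1/2}=\varepsilon^{-\varrho_l(\theta)}.$$
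It lies in $[0,n_l+1+o(1)]$. Diagonalizing the Gram matrix shows that, for any function $g$, any $\delta\ge\varepsilon$ and $w$ in a bounded set,
$$\operatorname{vol}\{w:\|w\cdot\bar h_l-g\|\le\delta\}\lesssim(\delta/\varepsilon)^{n_l+1}\varepsilon^{\varrho_l(\theta)}.\tag{1}$$

Constants in $\lesssim$ may depend on the architecture, the teacher, the input law and the neighborhood under study. They never depend on $\varepsilon$.

## 4 Theoretical Framework

Fix a student parameter $\theta^0$. Unless specified otherwise, a *unit* may belong to the student or the teacher. We write $\zeta_j$ for the preactivation of unit $j$ at $\theta^0$, viewed as a function of $x$. Let $\mathcal A_l$ be the real algebra generated by the constants, the coordinates of $x$, and the functions $\tanh\zeta_j$ in layers $1,\dots,l$.

### 4.1 Lemma 1: Independence of Hidden Units

**Lemma 1.** *Let $1\le l\le L-1$.*

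*(a) Let $\zeta_1,\dots,\zeta_s$ be nonconstant preactivations of layer $l$, distinct up to sign. Then the constant $1$ and the functions $\tanh^{(k)}(\zeta_c)$, for $k\ge0$ and $c\le s$, are linearly independent over $\mathcal A_{l-1}$.*

*(b) There are vectors $\omega_j\in\mathbb R^{r_l}$, one for each unit of layer $l$, and an algebra homomorphism $g\mapsto\hat g$ from $\mathcal A_l$ to the analytic functions of $\xi\in\mathbb R^{r_l}$, such that*
$$\hat g=g(0)\quad(g\in\mathcal A_{l-1}),\qquad \widehat{\tanh\zeta_j}=\tanh(\zeta_j(0)+\omega_j\cdot\xi).$$
*If $\zeta_j$ is the preactivation of the $i$-th teacher unit, then $\omega_j=e_i$.*

**Proof.** We use the following case of Ax's theorem [20, Theorem 3]. If real analytic functions $y_1,\dots,y_s$ of $x$ are $\mathbb Q$-linearly independent modulo constants, then $\mathbb R(y_1,\dots,y_s,e^{y_1},\dots,e^{y_s})$ has transcendence degree at least $s+\operatorname{rank}(\partial y_i/\partial x_j)$ over $\mathbb R$.

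Let $\Gamma_l$ be the additive group generated, modulo constants, by the functions $2\zeta_j$ of layer $l$. Include the coordinates of $x$ among the generators of $\Gamma_1$. Each $\Gamma_l$ is free abelian of finite rank. Choose a basis with representatives in $\mathcal A_{l-1}$, and let $T_l$ be the list of their exponentials.

For a unit of layer $l$, $e^{2\zeta_j}$ is a positive constant times a Laurent monomial in $T_l$. Hence $\mathcal A_l\subset\mathcal F_l:=\mathbb R(x,T_1,\dots,T_l)$. We prove (a) by induction, together with the statement that the sum $\Gamma_1+\dots+\Gamma_l$ is direct.

**Step 1: Algebraic independence.** Suppose the sum is direct. The basis representatives lie in $\mathcal F_l$, and their Jacobian has rank $r_0$. By Ax's theorem, the entries of $x,T_1,\dots,T_l$ are algebraically independent.

**Step 2: Proof of (a).** Write $\tanh^{(k)}(z)=R_k(e^{2z})$. The rational function $R_k$ has exactly one pole, at $-1$, of order $k+1$.

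A relation as in (a) is an identity of rational functions of $T_l$ over $\mathcal F_{l-1}$. Expanding its coefficients in a real basis reduces it to relations with real coefficients. Substitute $T_{l,i}=t^{\nu_i}$ for a generic integer vector $\nu$. Then $e^{2\zeta_c}$ becomes $b_ct^{d_c}$, where $b_c>0$, $d_c\ne0$, and the pairs $(\log b_c,d_c)$ are distinct up to a common sign.

Among the units that occur in the relation, choose $c$ with $|d_c|$ largest. The point $t_0=b_c^{-1/d_c}e^{i\pi/|d_c|}$ satisfies $b_ct_0^{d_c}=-1$. If another such unit $c'$ had this property, comparing arguments would give $d_{c'}=\pm d_c$. Comparing moduli would then give $\log b_{c'}=\pm\log b_c$ with the same sign, which is excluded. So the pole of highest order at $t_0$ cannot cancel, and the relation must be trivial.

**Step 3: The induction.** An element of $\Gamma_{l+1}$ is represented by an affine combination of activations of layer $l$. If its class lies in $\Gamma_1+\dots+\Gamma_l$, then it belongs to $\mathcal A_{l-1}$. By (a) it is constant. So the next sum is direct.

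**Step 4: Proof of (b).** By (a) and Assumption 1, inductively in $l$, the teacher's preactivations in layer $l$ are $\mathbb Q$-independent modulo constants. Choose a $\mathbb Q$-linear map $\omega:\Gamma_l\otimes\mathbb Q\to\mathbb R^{r_l}$ that sends them to $e_1,\dots,e_{r_l}$.

By Step 1, multiplying each generator $e^y$ in $T_l$ by $e^{\omega(y)\cdot\xi}$ defines an automorphism of $\mathcal F_l$ over $\mathcal F_{l-1}$. It sends $\tanh\zeta_j$ to $\tanh(\zeta_j+\omega(\zeta_j)\cdot\xi)$. Restrict it to $\mathcal A_l$ and evaluate at $x=0$. ∎

**Remark 1.** Part (b) lets us vary the teacher's activations in a layer as if they were independent inputs, even when the layer is wider than the input.

### 4.2 Lemma 2: Riemannian Sharpness of Pruned Minima

Call a minimum *pruned* if, in each hidden layer, the student's preactivations are nonconstant and distinct up to sign. Put
$$D=\sum_{l=1}^L r_l(n_{l-1}+1).$$

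**Lemma 2.** *At a pruned minimum, $r_l$ units of each hidden layer copy the teacher, up to order and signs. All weights from the other units into these copies and into the outputs vanish, and $\mathcal S_R=D$. For every architecture, $\operatorname{vol}\{K\le\varepsilon^2\}\gtrsim\varepsilon^D$.*

**Proof.** Apply Lemma 1(a) to $f_\theta-f^*=0$. Each teacher unit of the last hidden layer has exactly one copy with the same outgoing weights, and the other outgoing weights vanish. Repeat the argument with the preactivations of the copies in place of the outputs.

There are $D$ weights entering the copies and the outputs. Changing only the other weights leaves $f_\theta$ unchanged. Since $f_\theta$ is Lipschitz in $\theta$, the volume bound follows.

Denote the output weights by $a_j$. A first-order variation of the output is
$$\dot f=\dot a_0+\sum_j\dot a_j\tanh\zeta_j+\sum_{\text{copies }j}a_j\tanh'(\zeta_j)\,\dot z_j,\qquad \dot z_j\in\mathcal A_{L-2}.$$
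If $\dot f=0$, Lemma 1(a) gives $\dot a=0$ and $\dot z_j=0$ for every copy. Repeating this downward shows that all $D$ weights have zero variation. Hence $\operatorname{rank}G=D$. ∎

### 4.3 Lemma 3: The Loss Controls Each Cluster

Fix a hidden layer $l$. Group its nonconstant units into *clusters* by the relation $\zeta_i=\pm\zeta_j$. Each cluster contains at most one teacher unit. Using the sign symmetry of student units, we may assume that all units of a cluster $C$ have the same preactivation $\zeta_C$ at $\theta^0$. The constant units form one further cluster $C_0$, possibly empty.

For $\theta$ near $\theta^0$, let $\hat h(\xi)$ list the functions $\tanh(z_j(0;\theta)+\omega_j\cdot\xi)$ over the student units of layer $l-1$, followed by $1$. If $l=1$, set $\hat h(\xi)=(\xi,1)$ and $\hat g=g$ on $\mathcal A_0$. For an incoming weight vector $w$, put $\hat z_w=w\cdot\hat h$, and write $\hat z_j=\hat z_{w_j}$. For teacher units, define $\hat z_j$ in the same way from the teacher's layer $l-1$.

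Given scalars $a_j$, put
$$F=a_0+\sum_j a_j\tanh z_j,\qquad \hat F_C=\sum_{j\in C}a_j\tanh\hat z_j,$$
and include $a_0$ in $\hat F_{C_0}$. Let $v_j$ be the vector of values of $\hat z_j$ at a fixed finite list of points.

**Lemma 3.** *Fix $k\ge0$, a multi-index $\alpha$ and a point $\xi$. For $\theta$ near $\theta^0$ and all $a$, each of the following quantities is $\lesssim\|F\|$:*

1. *$|\sum_{j\in C}a_j|$ and $\|\sum_{j\in C}a_jz_j\|$, for $C\ne C_0$;*
2. *$|\partial^\alpha\sum_{j\in C}a_j\hat z_j^{\,k}(\xi)|$, for $C\ne C_0$;*
3. *$|\partial^\alpha\hat F_C(\xi)|$, for every $C$;*
4. *$|a_i|\prod_{j\in C\setminus\{i\}}|v_j-v_i|$, for $i\in C\ne C_0$.*

**Proof.**

**Step 1: Reduction to a curve.** Let $Q$ be one of these quantities. By homogeneity we may take $|a|\le1$. Both $Q^2$ and $\|F\|^2$ are analytic in $(a,\theta)$.

If the bound fails, the semianalytic set $\{(a,\theta,s):\|F\|^2<sQ^2\}$ has a point $(a^0,\theta^0,0)$ in its closure. The curve selection lemma [21] gives an analytic curve that starts at this point and lies in the set for small $t>0$. Along it, $Q>0$ and $\|F\|=o(Q)$.

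**Step 2: The order of $F$.** Along the curve, define
$$\mu_0=a_0+\sum_{j\in C_0}a_j\tanh z_j,\qquad \mu_{C,k}=\sum_{j\in C}a_j(z_j-\zeta_C)^k\quad(C\ne C_0).$$
Their Taylor coefficients in $t$ lie in $\mathcal A_{l-1}$, and $\mu_{C,k}=O(t^k)$. As power series in $t$,
$$F=\mu_0+\sum_{C\ne C_0}\sum_{k\ge0}\mu_{C,k}\frac{\tanh^{(k)}(\zeta_C)}{k!}.\tag{2}$$
Let $e\le\infty$ be the least order of vanishing among $\mu_0$ and the $\mu_{C,k}$. If $e$ is finite, Lemma 1(a) shows that the coefficient of $t^e$ in (2) is a nonzero analytic function. Thus $\|F\|\asymp t^e$.

It remains to show that $Q$ vanishes to order at least $e$. This contradicts Step 1 whether or not $e$ is finite.

**Step 3: The order of $Q$.** Item 1 is immediate. The homomorphism of Lemma 1(b) sends the Taylor coefficients of $z_j$ to those of $\hat z_j$. To see this, expand each activation of layer $l-1$ about its preactivation at $\theta^0$.

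Consequently $\hat F_{C_0}$ and all sums $\sum_{j\in C}a_j(\hat z_j-\hat\zeta_C)^k$ vanish to order at least $e$. The binomial theorem gives item 2, and an expansion as in (2) gives item 3.

Finally, put $P(s)=\prod_{j\in C\setminus\{i\}}(s-\hat z_j)$. Then
$$a_i\prod_{j\in C\setminus\{i\}}(\hat z_i-\hat z_j)=\sum_{j\in C}a_jP(\hat z_j)$$
vanishes to order at least $e$. Analytic functions of $\xi$ form an integral domain, so the orders of the factors add. Evaluation at points cannot lower these orders. This proves item 4. ∎

### 4.4 Removing the Last Layer

Let $\theta^0$ be a minimum and $l=L-1$. Rotate the output coordinates so that every teacher unit $i$ of layer $l$ has a nonzero weight $a_i^{*(1)}$ into the first output.

Apply Lemma 3 to the coordinates of $f_\theta-f^*$. At $\theta^0$, item 1 shows that the student weights $a_j^{(1)}$ in the cluster $C_i$ of teacher unit $i$ sum to $a_i^{*(1)}$. Choose a student unit of $C_i$ with $a_j^{(1)}\ne0$ as its *representative*. Call the remaining $m_l$ student units of the layer *free*. Define
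$$\bar w_i=\frac1{a_i^{*(1)}}\sum_{\text{student }j\in C_i}a_j^{(1)}w_j .$$

Let $\theta'=(W_1,\dots,W_{L-2},\bar W)$, where $\bar W$ has rows $\bar w_i$. This is a network of depth $L-1$ with $r_l$ outputs. Item 1 gives
$$\|f_{\theta'}-z_l^*\|\lesssim\|f_\theta-f^*\|.\tag{3}$$
So $\theta^0$ maps to a minimum for the truncated teacher $z_l^*$, which again satisfies Assumption 1. Iterating, every hidden teacher unit shares its cluster with a student unit.

Near $\theta^0$ we use two coordinate systems:
$$\big(\theta',W_L,(w_j)_{j\text{ free}}\big)\qquad\text{and}\qquad\big(\theta',W_L,(y_j)_{j\text{ free}}\big).\tag{4}$$
Here $y_j=w_j-w_{\rm rep}$ if the cluster of $j$ has a representative, and $y_j=w_j$ otherwise. The two Jacobians are products of powers of $a_{\rm rep}^{(1)}/a_i^{*(1)}$ and of $\sum_{j}a_j^{(1)}/a_i^{*(1)}$, respectively. Both are bounded above and below in absolute value.

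### 4.5 Lemma 4: A Sublevel Estimate for Monomials

For $q,k\ge1$, let $d=\binom{q+k-1}{k}$. For $p\in\mathbb R^q$, put $\phi(p)=(p^\alpha)_{|\alpha|=k}\in\mathbb R^d$.

**Lemma 4.** *Let $0\le s<q(d-e)/(kd)$. Uniformly over $\delta>0$ and subspaces $E\subset\mathbb R^d$ of dimension at most $e$, the points $p$ of a fixed cube with $\operatorname{dist}(\phi(p),E)\le\delta$ have volume $\lesssim\delta^s$.*

**Proof.** Call this set $\Omega$. We may assume that $\delta\le1$ and $\operatorname{vol}\Omega>0$. Let $X$ be uniform on $\Omega$, and let $H_i$ be the differential entropy of $X_i$ given $X_1,\dots,X_{i-1}$. Then $\sum_iH_i=\log\operatorname{vol}\Omega$.

Fix $\tau\in(0,1)$. The integral of $|t-z|^{-\tau}$ over a bounded real interval is bounded uniformly in $z\in\mathbb C$. Gibbs' inequality therefore gives
$$\mathbb E\log|X_i-z|\ge H_i/\tau-C$$
whenever $z$ depends only on $X_1,\dots,X_{i-1}$.

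Order monomials lexicographically, with the last variable most significant. Suppose a polynomial $P$ has leading monomial $p^\alpha$, with $|\alpha|=k$ and coefficient one. Factor $P$ in the last variable, then factor its leading coefficient in the preceding variable, and continue. This yields
$$\mathbb E\log|P(X)|\ge\tau^{-1}\sum_i\alpha_iH_i-C.\tag{5}$$

Take independent copies $X^1,\dots,X^d$ and form the matrix with rows $\phi(X^j)$, listing the monomials in increasing order. Its leading principal minors are nonzero polynomials, so their logarithms are integrable. Given the earlier rows, the ratio of the $j$-th minor to the preceding one is a polynomial in $X^j$ to which (5) applies, with the $j$-th monomial leading. Since $\sum_\alpha\alpha_i=kd/q$ for every $i$, summing over $j$ gives
$$\mathbb E\log|\det|\ge\frac{kd}{q\tau}\log\operatorname{vol}\Omega-C.$$

All rows are bounded and lie within $\delta$ of $E$, so $|\det|\lesssim\delta^{d-e}$. Taking $\tau$ close to $1$ proves the lemma. ∎

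### 4.6 Lemma 5: A New Unit Is Rarely Redundant

Let $\theta^0$ be a minimum and $l$ a hidden layer with $q=r_{l-1}-4\ge1$. For each teacher unit of layer $l-1$, choose a student unit in its cluster. Split an incoming weight vector $w$ of layer $l$ into its bias $b$, its weights $u_i$ on the chosen units, and the remaining weights $w'$. Then
$$\hat z_w(\xi)=b+\sum_iu_i\tanh(c_i+\xi_i)+(\text{terms linear in }w'),$$
where the $c_i$ are bounded. If $l=1$, replace $\tanh(c_i+\xi_i)$ by $\xi_i$.

Let $\xi^0=0$ and $\xi^\iota=e_\iota$ for $\iota=1,\dots,4$. Put
$$v=\big(\hat z_w(\xi^\iota)\big)_{\iota=0}^4,\qquad u=(u_5,\dots,u_{r_{l-1}}).$$
The map $w\mapsto(v,u,w')$ is linear. It and its inverse are bounded uniformly in the lower layers.

For a smooth function $\psi$, define
$$\Phi^\psi_{k,\iota}(w)=\big(\partial^\alpha(\psi\circ\hat z_w)(\xi^\iota)\big)_{|\alpha|=k}\in\mathbb R^d,$$
where the derivatives are taken in the last $q$ variables.

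**Lemma 5.** *Let*
$$0\le s<\gamma_k(e):=\frac qk\Big(1-\frac ed\Big)-1.$$
*Fix $v$, $w'$ and the lower layers, with $\psi^{(k)}(v^\iota)\ne0$, where $v^\iota=\hat z_w(\xi^\iota)$. If $\dim E\le e$, then for $u$ in a bounded set,*
$$\operatorname{vol}\big\{u:\operatorname{dist}(\Phi^\psi_{k,\iota},E)\le\delta\,|\psi^{(k)}(v^\iota)|\big\}\lesssim\delta^s .$$
*The constant is uniform in $\psi$, in $E$, and in the fixed variables on bounded sets.*

**Proof.** Let $p$ be the gradient of $\hat z_w$ at $\xi^\iota$ in the last $q$ variables. It is an affine function of $u$ whose linear part is diagonal and bounded above and below. Every derivative of $\hat z_w$ is therefore affine in $p$.

The value $\hat z_w(\xi^\iota)$ is fixed, so the chain rule gives
$$\Phi^\psi_{k,\iota}=\psi^{(k)}(v^\iota)\,\phi(p)+P(p),$$
where $P$ is a vector polynomial of degree at most $k-1$. The values of $P$ span a space of dimension at most $\binom{q+k-1}{k-1}=kd/q$. Add this space to $E$ and apply Lemma 4. ∎

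**Remark 2.** Two consecutive derivatives of $\tanh$ have no common real zero. Indeed, $\tanh^{(k)}=P_k(\tanh)$, where $P_{k+1}(t)=(1-t^2)P_k'(t)$. By Rolle's theorem and induction, $P_k$ has $k+1$ simple roots in $[-1,1]$.

### 4.7 Theorem 1: The Min-Cut Law

For $0\le c\le L-1$, define
$$\kappa_c=\frac13\sum_{l=1}^c r_{l-1}+\sum_{l=c+1}^{L-1}r_{l+1},\qquad \kappa=\min_c\kappa_c,\qquad R=\max_{0\le l\le L}r_l .$$

**Theorem 1.** *Suppose all hidden layers of the student have width $n$. There is an absolute constant $C$ such that the following hold with $\mathcal E=C(L^3R^2+Ln^{3/2})$.*

*(a) $|2\lambda-n\kappa|\le\mathcal E$.*

*(b) Suppose the minimizing cut $c$ is unique, and put $g=\min_{c'\ne c}\kappa_{c'}-\kappa$. Let $\varepsilon=\beta^{-1/2}$. With $\pi_\beta$-probability tending to one as $\beta\to\infty$,*
$$\varrho_l\le\mathcal E/g\quad(l\le c),\qquad \varrho_l\ge n-\mathcal E/g\quad(l>c).$$

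**Proof.**

**Step 1: The upper bound on $\lambda$.** Fix a cut $c$ and put $t=\varepsilon^{1/3}$. Designate $r_l$ units of each layer as copies, counting inputs and outputs as copies. Keep the weights between copies, and their biases, within $\varepsilon$ of the teacher's. Treat the other units as follows.

- In a layer $l>c$, their weights into the next layer's copies are at most $\varepsilon$.
- In a layer $l\le c$, their biases and their weights from the previous layer's copies are at most $t$.
- Weights between two such units are unrestricted.

Suppose inductively that the copies agree with the teacher up to $O(\varepsilon)$. Since $\tanh z=z+O(z^3)$, the redundant activations of a layer $l\le c$ equal $B_l\chi_l+O(\varepsilon)$. Here $\chi_l=(1,h_0^*,\dots,h_{l-1}^*)$ has $J_l=1+\sum_{i<l}r_i$ entries. The matrix $B_l=O(t)$ depends only on weights entering redundant units.

Require each row $a$ of weights from these units into a copy to satisfy $|aB_l|\le\varepsilon$. This continues the induction. It leaves volume $\gtrsim(\varepsilon/t)^{J_l}$ for each row, because only the projection of $a$ onto the column space of $B_l$ is constrained.

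All resulting parameters have $K\lesssim\varepsilon^2$. Therefore
$$2\lambda\le\sum_{l=1}^Lr_l(r_{l-1}+1)+\sum_{l\le c}\frac{m_l(r_{l-1}+1)+2r_{l+1}J_l}{3}+\sum_{c<l<L}m_lr_{l+1}\le n\kappa_c+O(Ln+L^2R^2).\tag{6}$$

**Step 2: Volume at prescribed effective ranks.** Put $\gamma_l=(r_{l-1}/3-\sqrt n-3)_+$. For $\varrho\in[0,n+1]^{L-1}$, write $\Delta_l=\varrho_{l-1}-\varrho_l$ and
$$I(\varrho)=\sum_{l=1}^{L-1}\Big[(r_{l+1}-1)\varrho_l+\gamma_l(m_l-\varrho_l)\Big]+\frac12\sum_{l=2}^{L-1}(\Delta_l-3R)_+^2 .$$
Fix a small $\eta>0$, and let $\preceq$ hide factors $\varepsilon^{-O(\eta)}$. We claim that every minimum has a neighborhood $U$ with
$$\operatorname{vol}\big\{\theta\in U:\ \|f_\theta-f^*\|\lesssim\varepsilon^{1-\eta},\ \ |\varrho_l(\theta)-\varrho_l|\le\eta\ \text{ for all }l\big\}\preceq\varepsilon^{I(\varrho)}.\tag{7}$$

We use induction on the depth. At depth one there is nothing to prove. Let $l=L-1$ and use the first coordinate system in (4). The network $\theta'$ satisfies (3) and has the same hidden layers below $l$. So it suffices to obtain the $l$-th terms of $I$ with $\theta'$ fixed.

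Once the free weights and the first row of $W_L$ are fixed, all of $W_l$ is determined. By (1), the other $r_{l+1}-1$ rows of $W_L$ then have total volume $\preceq\varepsilon^{(r_{l+1}-1)\varrho_l}$. The first row has bounded volume. It remains to estimate the volume of the $m=m_l$ free weight vectors.

**Step 3: Ordering the free units.** Order their activations $\varphi_j=\tanh z_j$ greedily, always choosing the one farthest from the span of those already chosen. The resulting distances satisfy $1\ge\delta_1\ge\dots\ge\delta_m$. Round $\max(\delta_j,\varepsilon)$ up to a power of two, denoted $t_j$.

There are only polylogarithmically many choices of the order and the $t_j$, so we may fix one. Since $\det(I+A)$ is the sum of the principal minors of $A$, every choice that occurs satisfies
$$\prod_{j=1}^m(t_j/\varepsilon)\preceq\varepsilon^{-\varrho_l}.\tag{8}$$
We now bound the volume available to $w_j$, given the earlier vectors, in two ways.

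**Step 4: A bound from nonlinearity.** This volume is $\lesssim t_j^{\gamma_l}$. The claim is trivial if $\gamma_l=0$. Otherwise $q=r_{l-1}-4$ satisfies $q+1\ge\sqrt n$. For both $k=2$ and $k=3$, the threshold of Lemma 5 with $e=n$ is then at least
$$\frac q3-\frac n{q+1}-1>\gamma_l.$$

Sum item 3 of Lemma 3 over the clusters. Since $\varphi_j$ is within $t_j$ of the span of the earlier activations, $\Phi^{\tanh}_{k,0}(w_j)$ is within $O(t_j)$ of the span of the earlier vectors $\Phi^{\tanh}_{k,0}(w_i)$. By Remark 2, for each $v$ we can choose $k\in\{2,3\}$ with $|\tanh^{(k)}(v^0)|\gtrsim1$. Lemma 5 and integration over $(v,w')$ give the claim.

**Step 5: A bound from the preceding layer.** Suppose $l\ge2$. By the greedy choice, the component of $\varphi_j$ along the $i$-th Gram–Schmidt direction is at most $t_i$ for $i<j$. The remainder has norm at most $t_j$.

So the possible $\varphi_j$ are covered by balls of radius $O(t_j)$, whose number is
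$$\lesssim\prod_{i<j}\frac{t_i}{t_j}\preceq\varepsilon^{-\varrho_l}(t_j/\varepsilon)^{-j}.$$
The function $\tanh$ is bi-Lipschitz on bounded intervals. By (1), each ball corresponds to a set of $w_j$ of volume $\preceq(t_j/\varepsilon)^{n+1}\varepsilon^{\varrho_{l-1}}$. As $t_j\le1$, the total volume is $\preceq\varepsilon^{\Delta_l-(n+1-j)}$.

Since $t_j\ge\varepsilon$, this bound and Step 4 together give
$$\operatorname{vol}(w_j)\preceq t_j^{\gamma_l}\,\varepsilon^{(\Delta_l-\gamma_l-(n+1-j))_+}.$$
Multiply over $j$. By (8), the first factors contribute $\varepsilon^{\gamma_l(m-\varrho_l)}$. Since $\Delta_l\le n+1$, the exponents of the second factors sum to
$$\sum_{i>r_l}(\Delta_l-\gamma_l-i)_+\ge\tfrac12(\Delta_l-\gamma_l-r_l-1)_+^2\ge\tfrac12(\Delta_l-3R)_+^2 .$$
For $l=1$, Step 4 alone suffices. This proves (7).

**Step 6: Minimizing over ranks.** Define
$$A(\varrho)=\sum_{l=1}^{L-1}\Big[r_{l+1}\varrho_l+\frac{r_{l-1}}3(n+1-\varrho_l)\Big].$$
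The first sum in $I$ is at least $A(\varrho)-O(Ln^{3/2}+LR^2)$.

Let $c$ be a minimizing cut, with $g=0$ if it is not unique. Adjacent cuts differ by at most $R$, so $g\le R$. Put
$$\operatorname{dev}(\varrho)=\max_l\big|\varrho_l-(n+1)\mathbf 1_{l>c}\big|,\qquad \tilde\varrho_l=\max_{i\le l}\varrho_i .$$
The sequence $\tilde\varrho$ is nondecreasing. With $c(s)=\#\{l:\tilde\varrho_l\le s\}$,
$$A(\tilde\varrho)=\int_0^{n+1}\kappa_{c(s)}\,ds\ge n\kappa+g\operatorname{dev}(\tilde\varrho),$$
because $c(s)\ne c$ on a set of length at least $\operatorname{dev}(\tilde\varrho)$.

Moreover, $0\le\tilde\varrho_l-\varrho_l\le\sum_i(\Delta_i)_+$. Hence
$$A(\varrho)\ge n\kappa+g\operatorname{dev}(\varrho)-LR\sum_i(\Delta_i)_+ .$$
For every $\Delta$ we have $\frac12(\Delta-3R)_+^2-LR\Delta_+\ge-3LR^2-\frac12L^2R^2$. Therefore
$$I(\varrho)\ge n\kappa+g\operatorname{dev}(\varrho)-O(L^3R^2+Ln^{3/2}),\tag{9}$$
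with an absolute implied constant.

**Step 7: Conclusion.** Cover the minima in $\Theta$ by finitely many neighborhoods satisfying (7). Outside them $K$ is bounded below. Cover the possible rank vectors by finitely many cubes of side $\eta$. Summing (7) and letting $\eta\to0$ gives $2\lambda\ge\min I$. With (6) and (9), this proves (a).

For (b), the normalizing constant of $\pi_\beta$ is at least $\varepsilon^{2\lambda+o(1)}$. The region $K>\varepsilon^{2-2\eta}$ therefore has vanishing mass. If $C$ is large enough, (6) and (9) give $I(\varrho)\ge2\lambda+1$ for every rank vector that violates (b). By (7), the remaining parameters with such ranks have mass at most $\varepsilon^{1-O(\eta)}\to0$. ∎

### 4.8 Theorem 2: Exact Flatness for Tapering Teachers

The student's hidden widths may now differ from each other.

**Assumption 2 (Tapering).** For each hidden layer with $m_l>0$, we have $q=r_{l-1}-4\ge1$, and
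$$m_l\le\binom{q+k-1}{k}\Big(1-\frac{k(r_{l+1}+1)}q\Big)\tag{10}$$
holds either for $k=1$ or for two consecutive positive integers $k$.

We call these degrees *admissible*. At every real point, some derivative of $\tanh$ of admissible order is nonzero. This follows from $\tanh'>0$ and Remark 2.

**Theorem 2.** *Under Assumption 2,*
$$\operatorname{vol}\{\theta\in\Theta:K\le\varepsilon^2\}\asymp\varepsilon^D,\qquad\text{so}\qquad\lambda=\frac12\sum_{l=1}^Lr_l(n_{l-1}+1).$$
*Every weak limit of $\pi_\beta$ as $\beta\to\infty$ gives full mass to the pruned minima. At each of them $\mathcal S_R=2\lambda$.*

**Proof.** By (10), $r_{l+1}<\gamma_k(m_l-1)$ for each admissible $k$. Choose $p\in(1,5/4)$ such that these inequalities remain true with $p\,r_{l+1}$ on the left.

Fix a minimum $\theta^0$, put $l=L-1$, and use the second coordinate system in (4). For fixed $\theta'$ and $y=(y_j)$, let $V(y)$ be the volume of those $W_L$ for which $\theta$ is near $\theta^0$ and $\|f_\theta-f^*\|\le\varepsilon$. We first prove
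$$\|V\|_{L^p(dy)}\lesssim\varepsilon^{M(n_l+1)},\quad\text{uniformly in }\theta'.\tag{11}$$
The constraints of Lemma 3 for different clusters involve disjoint variables, so we treat the clusters separately.

**Step 1: Two estimates.** Order the $h$ free units of a cluster. For a feature map $\Phi$, let $d_j(\Phi)$ be the distance from $\Phi(y_j)$ to the span of the earlier features. For any fixed vector $b$,
$$\operatorname{vol}\Big\{a\in\mathbb R^h:\Big|\sum_ja_j\Phi(y_j)-b\Big|\lesssim\varepsilon\Big\}\lesssim\varepsilon^h\prod_jd_j(\Phi)^{-1}.\tag{12}$$
Appending components to $\Phi$ cannot decrease $d_j$. In the coordinates $(v,u,w')$ of $y_j$, Lemma 5 gives
$$\int d_j(\Phi^\psi_{k,\iota})^{-pM}\,du\lesssim|\psi^{(k)}(v^\iota)|^{-pM}\tag{13}$$
for admissible $k$, uniformly in the earlier units.

**Step 2: Clusters without a teacher unit.** Let $\Phi$ concatenate the maps $\Phi^{\tanh}_{k,0}$ over the admissible degrees. By item 3 of Lemma 3 and (12), the output weights have volume $\lesssim\varepsilon^{Mh}\prod_jd_j(\Phi)^{-M}$.

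Integrate from the last unit to the first. For each $v$, apply (13) with a degree for which $|\tanh^{(k)}(v^0)|\gtrsim1$. The $L^p$ norm is $\lesssim\varepsilon^{Mh}$. For $C_0$, item 3 with $\alpha=0$ also confines the output bias, which gives a further factor $\varepsilon^M$.

**Step 3: Clusters with a teacher unit.** Label the representative by $1$ and the teacher unit by $*$. Given the other output weights, item 1 confines those of the representative to volume $\lesssim\varepsilon^M$. This settles the case $h=0$.

Let $h\ge1$ and fix an admissible $k$. Item 2 and the Leibniz rule give
$$\Big|\partial^\alpha\sum_{j\in C}a_j\,\psi(\hat z_j-\hat z_1)(\xi^\iota)\Big|\lesssim\varepsilon\qquad(|\alpha|=k)\tag{14}$$
for each output row and each polynomial $\psi$ of degree at most $k+1$ with bounded coefficients. The representative contributes zero to (14). For a free unit, $\hat z_j-\hat z_1=\hat z_{y_j}$.

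*Rows $2,\dots,M$.* Once the first row is fixed, so is $w_1$. Take $\psi(s)=s^k$ and $\Phi=\Phi^\psi_{k,0}$. The teacher's term in (14) is then a fixed vector. By (12), the free weights of each row have volume $\lesssim\varepsilon^h\prod_jd_j(\Phi)^{-1}$.

*The first row.* Here $w_1$ varies with the row, so we remove the teacher's term by discretization. Round the two numbers $(\hat z_*-\hat z_1)(\xi^\iota)/\varepsilon$, for $\iota=0,1$, toward zero to obtain $\nu\in\mathbb Z^2$. Put
$$\psi_\iota(s)=(s-\varepsilon\nu_\iota)^{k+1},\qquad\Phi^\nu=\big(\Phi^{\psi_0}_{k,0},\Phi^{\psi_1}_{k,1}\big).$$
Only $k$ derivatives are taken in (14), so the teacher's term retains a factor of size at most $\varepsilon$. Hence $|\sum_{j\text{ free}}a_j^{(1)}\Phi^\nu(y_j)|\lesssim\varepsilon$.

Split the coordinate $v$ of $y_j$ into $v_j'\in\mathbb R^2$ and $v_j''\in\mathbb R^3$. Since $|a_1^{(1)}|\gtrsim1$, item 4 with $i=1$ gives $|\nu|\prod_j|v_j''|\lesssim1$. The output weights of the cluster therefore have volume $\lesssim\varepsilon^{M(h+1)}\sum_\nu F_\nu(y)$, where
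$$F_\nu=\mathbf 1\Big\{|\nu|\prod_j|v_j''|\lesssim1\Big\}\prod_jd_j(\Phi^\nu)^{-1}d_j(\Phi)^{-(M-1)}.$$

Apply (13) with the index $\iota\in\{0,1\}$ that maximizes $|v^\iota-\varepsilon\nu_\iota|$. Hölder's inequality gives
$$\int d_j(\Phi^\nu)^{-p}d_j(\Phi)^{-p(M-1)}\,du\lesssim|v_j'-\varepsilon\nu|^{-p}.$$
Since $p<2$, the integral of this over $v_j'$ is uniformly bounded. Integrate in this way from the last unit to the first, keeping all $v_j''$ and $w_j'$ fixed.

The function $|v''|^{-5/2}$ is locally integrable on $\mathbb R^3$. By Markov's inequality, the remaining indicator has integral $\lesssim(1+|\nu|)^{-5/2}$. Thus
$$\|F_\nu\|_{L^p}\lesssim(1+|\nu|)^{-5/(2p)},$$
which is summable over $\mathbb Z^2$ because $p<5/4$. Multiplying over the clusters proves (11).

**Step 4: Induction on depth.** Let $Y(\theta)$ collect the vectors $y_j$ of all hidden layers, and let $p'$ be conjugate to $p$. We claim that on some open neighborhood $U$ of $\theta^0$, for all $\chi\ge0$,
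$$\int_{U\cap\{\|f_\theta-f^*\|\le\varepsilon\}}\chi(Y(\theta))\,d\theta\lesssim\varepsilon^D\|\chi\|_{L^{p'}}.\tag{15}$$

At depth one the model is linear, $Y$ is empty, and the volume is $\lesssim\varepsilon^{r_1(r_0+1)}$. In general, integrate over $W_L$ and the top vectors $y$, using (11) and Hölder's inequality. Then use (3) and the induction hypothesis, with $\chi$ replaced by its $L^{p'}$ norm in the top variables. This proves (15).

Take $\chi=1$ on the range of $Y$ and cover the minima by finitely many neighborhoods. This gives $\operatorname{vol}\{K\le\varepsilon^2\}\lesssim\varepsilon^D$. Lemma 2 gives the reverse inequality.

**Step 5: Concentration.** Shrink $U$ so that nonconstant units stay nonconstant, and no relation $z_i=\pm z_j$ holds that fails at $\theta^0$.

Consider a minimum in $U$ that is not pruned, and take the lowest layer at which the definition fails. By Lemma 1(a), the entries of $\bar h$ in the preceding layer are linearly independent. So one of the following holds:

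- $y_j=0$ or $y_i=y_j$ in a cluster with a teacher unit;
- $y_i=\pm y_j$ in another cluster;
- some $y_j$ in $C_0$ vanishes apart from its bias.

Thus $Y(\theta)$ lies in a fixed finite union $Z$ of proper linear subspaces.

Integrating (15) over the levels of $K$ gives $\int_U\chi(Y)\,d\pi_\beta\lesssim\|\chi\|_{L^{p'}}$, since the normalizing constant is $\gtrsim\beta^{-D/2}$. Let $\chi$ be the indicator of a shrinking open neighborhood of $Z$, within the bounded range of $Y$. Every weak limit then gives zero mass to $U\cap Y^{-1}(Z)$. Such a limit is supported on the minima, which finitely many sets $U$ cover. The value of $\mathcal S_R$ is given by Lemma 2. ∎

### 4.9 Corollary 1: Generalization Error

Let $\mathrm{Gen}(N)$ be the expected excess log-loss of the Bayesian predictive distribution after $N$ independent samples, under a smooth positive prior on $\Theta$.

**Corollary 1.** *In the setting of Theorem 1,*
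$$\Big|\lim_{N\to\infty}2N\,\mathrm{Gen}(N)-n\kappa\Big|\le\mathcal E .$$
*In the setting of Theorem 2, for any pruned minimum $\theta$,*
$$\mathrm{Gen}(N)=\frac{\mathcal S_R(\theta)}{2N}+o(1/N).$$

**Proof.** Watanabe [3, Chapter 6] proves $\mathrm{Gen}(N)=\lambda/N+o(1/N)$ for realizable models satisfying his fundamental conditions with index six. These require a compact semianalytic parameter set, a regular prior, and a log-likelihood ratio that extends analytically in $\theta$ with suitable moment bounds.

Here the inputs are bounded. The ratio is affine in the Gaussian noise for regression and bounded for classification, uniformly on a complex neighborhood of $\Theta$. So the conditions hold. Now apply Theorems 1 and 2. ∎

## 5 Results and Discussion

### 5.1 Teachers of Constant Width

Fix $L\ge3$. Suppose the input and all hidden layers of the teacher have width $r$, with $M\le r/6$ outputs. The minimum cut is $c=L-2$, and its gap is at least $r/6$. For $r\ll n\ll r^2$, Theorem 1 gives
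$$2\lambda=(1+o(1))\,n\Big(\frac{(L-2)r}{3}+M\Big).$$

The student has on the order of $n^2$ parameters, but its generalization error is of order $nr/N$. Under the Gibbs measure, every hidden layer except the last has effective rank $o(n)$.

The pruned minima have $\mathcal S_R=(1+o(1))\,n((L-2)r+M)$. They are therefore not the flattest minima. When $M\ll r$, their Fisher sharpness overstates the generalization error by a factor tending to three.

### 5.2 Tapering Teachers

Consider a ten-class teacher with widths $784,200,60,9$. Condition (10) holds with $k=11,12$ in the first hidden layer and $k=18,19$ in the second, for all student widths up to $10^{23}$. Throughout this range,
$$2\lambda=200\cdot785+60(n_1+1)+9(n_2+1).$$

Here the link proposed in [2] between Gibbs selection, Fisher sharpness and generalization holds in an exact form. For fixed $r_{l+1}$, the surplus width allowed by (10) grows exponentially with $r_{l-1}$.

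## 6 Conclusion

We have determined an invariant measure of flatness for overparameterized deep tanh networks. It is governed, up to an explicit error, by a minimum cut between collapsed and pruned layers. For tapering teachers the value is exact and equals half the Riemannian sharpness of the selected minima.

**Limitations.** The results concern realizable targets and the population loss. The limits $\beta\to\infty$ and $N\to\infty$ are taken with the architecture fixed. The selection statements concern the Gibbs measure, and we do not claim that mini-batch SGD has this stationary law. For teachers of constant width $r$, Theorem 1 does not determine the leading constant when $n$ is comparable to $r$ or is at least of order $r^2$.

**Broader Impact.** The formulas give nonlinear, multilayer benchmarks for numerical estimators of the learning coefficient, such as that of [8].
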